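# Quantile Social Autoregression without Residual Smoothing or Weak Dependence: Asymptotic Normality and the Critical Degree √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantile social autoregressive model, each response depends on an unknown quantile of its neighbours' responses. The existing asymptotic normality theorem, due to Wang, Huang, Lan and Tsai (2026), smooths the residual. It also requires slowly growing neighbourhoods and degrees between $n^{1/4}$ and $n^{1/2}$. We study the GMM estimator with the unsmoothed residual. Given relevance and stability conditions, it is root-$n$ consistent on every network, and a chi-squared test of the quantile level is valid on every network. The studentized estimator is asymptotically normal, whatever the pattern of links, in two regimes: for degrees $o(\sqrt n)$, at all quantile levels outside a set of vanishing measure, and for degrees of larger order than $\sqrt n\log n$, at every level. When neighbourhoods overlap little, as in stochastic block networks, normality holds at every level and every polynomial degree. The order $\sqrt n$ is a real exception: on disjoint cliques of that size, normality fails at every level.

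## 1. INTRODUCTION

### 1.1. Background and Related Literature

Peer effects are usually modelled through the average response of a node's neighbours (Manski, 1993; Bramoullé et al., 2009). Boucher et al. (2024) replaced the average by a power mean. Houndetoungan (2025) and Herstad et al. (2026) used prespecified quantiles or ranks, with data from many independent networks. Wang et al. (2026) introduced the quantile social autoregressive (QSAR) model, in which the quantile level is estimated from a single network.

Their main result, Theorem 3, is the asymptotic normality of a generalized method of moments (GMM) estimator with smoothed instruments and a smoothed residual. For the unsmoothed residual they prove consistency only.

Two assumptions restrict that theorem. Their Assumption 7(ii) forces every degree to be of larger order than $n^{1/4}$. Their Assumption 9, adapted from Kojevnikov et al. (2021), forces balls of radius $c\log n$ to contain $o(\sqrt n)$ nodes on average. Bounded degrees, dense networks and small diameters are therefore all excluded.

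Related work relaxes weak dependence in other settings. Jiang et al. (2025) dispense with network distance, but limit the aggregate influence of individual errors. Lee et al. (2023) allow dominant nodes in linear models. Lunde (2026) treats subsamples of equilibria driven by neighbourhood averages. None of these papers studies an unknown quantile level.

### 1.2. Novelty, Challenges, and Contributions

At the true parameter the unsmoothed residual equals the independent error. The difficulty therefore lies in the Jacobian, which averages spacings between dependent order statistics and need not converge to a constant. We make three contributions.

First, we show that the Jacobian is asymptotically independent of the sample moment even when it stays random. This gives normality for degrees $o(\sqrt n)$, including bounded degrees and dominant nodes, with only $2+\nu$ error moments. The proof uses integration by parts to obtain asymptotic independence, an idea found in Pimentel (2022) and Tudor (2023).

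Second, we prove a local law for equilibrium quantiles on arbitrary networks with polynomially growing degrees. It yields normality at every quantile level for dense networks, for networks with small overlap, and for the networks allowed by Wang et al. (2026). Here we adapt the derivation of concentration from Stein identities (Chatterjee, 2007), and the device of clamping some responses, used by Lunde (2026).

Third, we show that both exceptions in our normality theorem can occur: degrees of order $\sqrt n$, and a quantile level at an interpolation knot.

### 1.3. Organization

Section 2 recalls the model and Section 3 describes the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the supplementary material, Sections S1–S5.

## 2. Quantile Social Autoregressive Model

Consider a fixed, possibly directed network on $n$ nodes without loops. Node $i$ has neighbour set $\mathcal A_i$, out-degree $d_i\ge2$, and fixed covariates $X_i\in\mathbb R^p$. Let $d_{\min}=\min_i d_i$, and let $d_{\max}$ be the largest in- or out-degree. Graph distances ignore directions.

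For $y\in\mathbb R^n$, let $y_{i,(1)}\le\dots\le y_{i,(d_i)}$ be its ordered values on $\mathcal A_i$. The quantile social norm $y_i^\dagger(z)$ linearly interpolates the values $y_{i,(k)}$ at the *knots* $t_{ik}=(k-1)/(d_i-1)$. The model is
$$
Y=\lambda_0Y^\dagger(z_0)+X\beta_0+\varepsilon .\tag{2.1}
$$
Order statistics are nonexpansive in the supremum norm, so (2.1) has a unique solution when $|\lambda_0|<1$.

The parameter $\theta_0=(\beta_0^\top,\lambda_0,z_0)^\top$ may depend on $n$. Let $\mathcal N$ be a closed ball of fixed radius around $\theta_0$. We assume it lies in a fixed compact subset of $\mathbb R^p\times\{0<|\lambda|<1\}\times(0,1)$. Unless stated otherwise, $z$ ranges over the last coordinate of $\mathcal N$.

## 3. Moment Conditions and Estimation Algorithm

Let $\hat b=(X^\top X)^{-1}X^\top Y$. We allow general instruments $M_i(\theta,b)\in\mathbb R^{p+2}$, and write $M(\theta)$ for the matrix with rows $M_i(\theta,\hat b)^\top$. The choice of Wang et al. (2026) is
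$$
M_i(\theta,b)=\big(X_i^\top,\ \lambda\widetilde Y_i^*(z;b),\ \lambda\,\partial_z\widetilde Y_i^*(z;b)\big)^\top .\tag{3.1}
$$
Here $\widetilde Y_i^*(\cdot;b)$ is $(Xb)_i^\dagger$, extended constantly outside $[0,1]$ and convolved with a smooth kernel of bandwidth $\tau_i$.

Put $e(\theta)=Y-\lambda Y^\dagger(z)-X\beta$ and $g_n(\theta)=n^{-1}M(\theta)^\top e(\theta)$. Let $\Xi_n$ be positive definite with $\|\Xi_n\|+\|\Xi_n^{-1}\|=O_p(1)$.

**Algorithm 1.**

1. Let $\hat\theta$ minimize $g_n(\theta)^\top\Xi_n^{-1}g_n(\theta)$ over $\mathcal N$, and put $\hat M=M(\hat\theta)$.
2. Compute $\hat\Sigma=n^{-1}\sum_i e_i(\hat\theta)^2\hat M_i\hat M_i^\top$ and
$$\hat G=n^{-1}\hat M^\top\big[X,\ Y^\dagger(\hat z),\ \hat\lambda\sqrt n\{Y^\dagger(\hat z+n^{-1/2})-Y^\dagger(\hat z)\}\big].$$
3. Return $\hat\theta$, $\hat V=\hat G^{-1}\hat\Sigma\hat G^{-\top}$, and
$$\mathcal T(z)=\min_{(\beta,\lambda)\in\mathbb R^{p+1}}n^{-1}\|\hat\Sigma^{-1/2}\hat M^\top e(\beta,\lambda,z)\|^2 .$$

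With (3.1), Step 1 gives the instrument-smoothed estimator of Wang et al. (2026). The statistic $\mathcal T$ is a profiled GMM criterion in the spirit of Stock and Wright (2000).

## 4. Theoretical Results

### 4.1. Root-n Inference on Arbitrary Networks

For $z\neq z_0$, define the secant $v(z)=\{Y^\dagger(z)-Y^\dagger(z_0)\}/(z-z_0)$. Let $z^\circ=z$ if $|z-z_0|\ge n^{-1/2}$, and $z^\circ=z_0+n^{-1/2}$ otherwise. Put
$$R(z)=[X,\ Y^\dagger(z),\ \lambda_0v(z^\circ)],\qquad S_n(\theta)=n^{-1}M(\theta)^\top R(z).$$
All bounds below are uniform in $i$ and $n$.

**Assumption 1: (Errors and Covariates)** The errors are independent and centred, with $E|\varepsilon_i|^{2+\nu}\le C$ for some $\nu>0$. Their densities $f_i$ are bounded away from zero on each compact set. The eigenvalues of $n^{-1}X^\top X$ are bounded away from zero and infinity.

**Assumption 2: (Instrument Regularity)** There are nonrandom $b_n$, $\bar M_i$ and $1\le L_n=o(\sqrt n/\log^{3/2}n)$ with $n^{-1}\sum_i\bar M_i^4=O(1)$ and $L_n(\hat b-b_n)=O_p(1)$. For each $K$, on $\mathcal N\times\{L_n\|b-b_n\|\le K\}$, the map $M_i$ is bounded by $C_K\bar M_i$ and is $C_KL_n\bar M_i$-Lipschitz.

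**Assumption 3: (Secant Relevance and Stability)** $\sup_{\mathcal N}\|S_n(\theta)^{-1}\|=O_p(1)$ and $\sup_z n^{-1}\|R(z)\|_{\mathrm F}^2=O_p(1)$.

Suppose the covariates are bounded. With a fixed bandwidth, (3.1) satisfies Assumption 2 with $L_n=1$ and $b_n=0$, since Assumption 3 makes $\hat b$ tight. The shrinking bandwidths permitted by Assumptions 1–6 of Wang et al. (2026) also qualify, with $L_n=\max_i\tau_i^{-2}$ and $b_n=E\hat b$. Indeed, their Assumption 5 bounds the instruments, and the Poincaré inequality gives $\hat b-b_n=O_p\{(1+\kappa_W)^{1/2}n^{-1/2}\}$, where $\kappa_W$ is their propagation constant.

Assumption 3 is the sample counterpart of their Assumptions 3 and 5(ii). We use the sample form because $S_n$ can stay random in the limit. Proposition 2 and Section 5 verify it.

**Theorem 1 (Arbitrary networks).** *Under Assumptions 1–3, $\hat\theta-\theta_0=O_p(n^{-1/2})$ and $\mathcal T(z_0)\xrightarrow{d}\chi_1^2$. Moreover, $\mathcal T(z_n)\xrightarrow{p}\infty$ whenever $n^{-1/2}\ll|z_n-z_0|\ll1/L_n$.*

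The proof is in Section S2.

### 4.2. Asymptotic Normality

Some of our cases use more regularity.

**Assumption 4: (Smooth Densities and Growing Degrees)** Each $f_i$ is absolutely continuous, and every moment of $\phi_i=-(f_i'/f_i)(\varepsilon_i)$ is bounded. Also $d_i^{-1}\sum_{j\in\mathcal A_i}\|X_j\|\le C$, and $d_{\min}\ge n^a$ for some $a>0$.

Gaussian, logistic and Student errors satisfy the score condition.

Let $F_j$ be the distribution function of $\varepsilon_j$. For $x\in\mathbb R^n$, let $Q_i(z;x)$ be the $z$-quantile of $d_i^{-1}\sum_{j\in\mathcal A_i}F_j(\cdot-x_j)$. This map is monotone in $x$ and commutes with common shifts, so it is nonexpansive. Hence $\bar m=X\beta_0+\lambda_0Q(z_0;\bar m)$ has a unique solution. Define
$$H_i(t)=d_i^{-1}\sum_{j\in\mathcal A_i}F_j(t-\bar m_j),\qquad q_i=H_i^{-1}.$$

**Proposition 1 (Local law).** *Suppose Assumptions 1 and 4 hold. Fix $\epsilon,A>0$ and a compact interval $\mathcal I\subset(0,1)$. There is a constant $C$ such that, with probability $1-O(n^{-A})$, for all $i$ and all $z,z'\in\mathcal I$,*
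$$\big|Y_i^\dagger(z)-Y_i^\dagger(z')-\{q_i(z)-q_i(z')\}\big|\le\epsilon|z-z'|+C\,\frac{\log n}{d_{\min}} .$$

The proof is in Section S3. We can now state the network condition and the main theorem.

**Assumption 5: (Degree Regime)** Either (D1) holds, or Assumption 4 and one of (D2)–(D4) hold.

- **(D1)** For each $K$, only $o(n)$ nodes have a knot within $K/\sqrt n$ of $z_0$.
- **(D2)** $d_{\min}/(\sqrt n\log n)\to\infty$.
- **(D3)** For some $a>0$, $|\mathcal A_i\cap\mathcal A_l|\le n^{-a}d_{\min}$ whenever $i\ne l$, and $d_{\max}\le\min\{n^{o(1)}d_{\min},n^{1-a}\}$.
- **(D4)** For some integers $r_n$ with $|\lambda_0|^{r_n/2}=O(1/n)$, only $o(n^2/\log n)$ pairs of nodes are within distance $r_n$. Also, the slopes $s_{ik}=(d_i-1)E\{Y_{i,(k+1)}-Y_{i,(k)}\}$ satisfy $|s_{i,k+1}-s_{ik}|\le C/d_i$ at the knots in a fixed neighbourhood of $z_0$.

Condition (D1) involves only the degrees and $z_0$. Suppose $\pi_n=n^{-1}\sum_i\min(1,d_i/\sqrt n)\to0$. The fraction of nodes with a knot within $\pi_n^{-1/3}n^{-1/2}$ of $z$ has integral at most $2\pi_n^{2/3}$ over $(0,1)$. By Markov's inequality, (D1) holds whenever $z_0$ avoids a set of measure at most $2\pi_n^{1/3}$.

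**Theorem 2 (Asymptotic normality).** *Under Assumptions 1–3 and 5,*
$$\sqrt n\,\hat V^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,I_{p+2}),$$
*and $\sqrt n\,c^\top(\hat\theta-\theta_0)/(c^\top\hat Vc)^{1/2}\xrightarrow{d}N(0,1)$ for every fixed $c\neq0$.*

In cases (D2)–(D4), a deterministic rank condition suffices. Let $\bar b=(X^\top X)^{-1}X^\top\bar m$, $M_i^0=M_i(\theta_0,\bar b)$ and $\sigma_i^2=E\varepsilon_i^2$. Put
$$\bar G_n=n^{-1}\sum_iM_i^0\big(X_i^\top,\ q_i(z_0),\ \lambda_0q_i'(z_0)\big),\qquad \bar\Sigma_n=n^{-1}\sum_i\sigma_i^2M_i^0M_i^{0\top}.$$

**Proposition 2.** *Suppose Assumptions 1 and 4 and one of (D2)–(D4) hold, and the instruments obey the bounds of Assumption 2 with $L_n=1$ and $b_n=0$. If $\liminf\sigma_{\min}(\bar G_n)>0$ and the radius of $\mathcal N$ is small enough, then Assumptions 2 and 3 hold, and $\hat V-\bar G_n^{-1}\bar\Sigma_n\bar G_n^{-\top}\xrightarrow{p}0$.*

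Theorem 2 and Proposition 2 are proved in Sections S2 and S4.

**Remark: (Comparison with Wang et al., 2026)** Their Assumptions 7 and 9 imply $d_{\min}\gg n^{1/4}$ and (D4). The slope condition is part of their Assumption 7(i). Because their residual bandwidths exceed $1/n$, the first part of Assumption 9 gives $|\lambda_0|^{r_n/2}=o(n^{-3/2})$. The term $m=0$, $\ell=1$ of its second part shows that balls of radius $r_n$ have average size $o(\sqrt n)$. Their networks thus fall within one of our four cases.

The conditions on errors and covariates are not nested. We allow heavy tails but require positive densities, and in (D2)–(D4) also Assumption 4. They impose a log-Sobolev inequality.

### 4.3. Failure of Normality at the Critical Degree

**Theorem 3 (Sharpness).** *Fix $\beta_0\in\mathbb R$, $0<|\lambda_0|<1$ and $z_0\in(0,1)$. Let the network consist of $3N$ disjoint cliques of size $d+1$, where $d\ge n^a$ for some $a>0$. Suppose that either*

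*(i) $d/\sqrt n\to c\in(0,\infty)$ and the fractional part of $(d-1)z_0$ converges, or*

*(ii) $d=o(\sqrt n)$ and $z_0\ne1/2$ is a knot.*

*There are errors, covariates and instruments satisfying Assumptions 1–4, for $\mathcal N$ small, such that $\sqrt n(\hat z-z_0)$ has a limit law that is neither normal nor a scale mixture of centred normals.*

The proof is in Section S5. Feedback within a clique rescales the spacings at the true quantile by a constant factor. In case (i), a spacing has the same order as the estimation error, so the distortion survives in the limit.

## 5. Network Examples

**Example 1** (Dominant Nodes). Split the nodes into three equal groups. Every member of group $g$ has neighbours $\{2g-1,2g\}$, and these two leaders belong to group $g+1$ modulo 3. Take standard normal errors, $X_i=1$, and group indicators as instruments.

The only knots are 0 and 1, so (D1) holds. The six leaders form a closed system, and their responses have a joint density that does not depend on $n$. The determinant of $S_n(\theta)$ is therefore free of $n$ and $\theta$, and is nonzero almost surely. Theorem 2 applies, although $\kappa_W$ has order $n$ and $\hat V$ has a random limit.

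**Example 2** (Bounded Degrees). Suppose Assumption 1 holds, $d_{\max}\le D$, the covariates and all error moments are bounded, and the instruments are (3.1) with a fixed bandwidth. Condition (D1) holds for every fixed $z_0$ that is not a fraction with denominator below $D$. Iterating (2.1) gives
$$|Y_i|\le\sum_{r\ge0}|\lambda_0|^r\max_{\mathrm{dist}(i,j)\le r}|X_j^\top\beta_0+\varepsilon_j|.$$
The maximum has $L^2$ norm at most $C_s(2D)^{r/s}$ for every $s\ge2$. So the $Y_i$ are bounded in $L^2$, and truncating the iteration approximates them uniformly in $L^2$ by functions of nearby errors. Averages of neighbours' order statistics therefore obey a law of large numbers.

Both $Y_i^\dagger(z)$ and $v_i(z)$ combine these order statistics with bounded coefficients that depend on $i$ only through $d_i$. Hence Assumption 3 follows from its population version, in which $R(z)$ and $\hat b$ are replaced by their means.

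**Example 3** (Stochastic Block Network). Take a fixed number of comparably sized blocks, with connection probabilities of order $n^{c-1}$ for any $c\in(0,1)$. By Chernoff bounds, with probability tending to one all degrees have order $n^c$ and all overlaps are $O(n^{2c-1}+\log n)$. Thus (D3) holds, even at $c=1/2$. This includes the dyad and block networks simulated by Wang et al. (2026), which have bounded diameter and violate their Assumption 9. Instrument relevance remains a separate requirement.

## 6. Concluding Remark

Normal inference in the QSAR model does not require residual smoothing or decay of dependence with distance. We have not closed the logarithmic gap between (D2) and Theorem 3(i). Networks that mix degrees above and below $\sqrt n$ in an arbitrary way are covered by Theorem 1, but not by Theorem 2.

## Supplementary Material

### S1. A Conditional Central Limit Theorem

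Write $\mathrm{Lip}(F)$ for the Lipschitz constant of $F(\varepsilon)$ in the supremum norm, and $\partial_j=\partial/\partial\varepsilon_j$. Then $\sum_j|\partial_jF|\le\mathrm{Lip}(F)$ almost everywhere.

By contraction, $Y_i$, $Y_{i,(k)}$ and $Y_i^\dagger(z)$ have Lipschitz constant at most $\kappa=(1-|\lambda_0|)^{-1}$. Hence $\mathrm{Lip}(\hat b)=O(1)$. Conversely, $\varepsilon$ is a Lipschitz function of $Y$, so $Y$ has a density and almost surely no ties.

From now on $M_i=M_i(\theta_0,\hat b)$ and $M=M(\theta_0)$. Put
$$\nu(\theta,b)=n^{-1/2}\sum_iM_i(\theta,b)\varepsilon_i,\quad \xi=\nu(\theta_0,\hat b),\quad\Sigma_n=n^{-1}\sum_i\sigma_i^2M_iM_i^\top,\quad\zeta=L_n(\hat b-b_n).$$

Symmetrize $\nu$, condition on $\varepsilon$, and apply the sub-Gaussian entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8). On a subset of the domain in Assumption 2 with diameter $D$ in the metric $L_n\|\cdot\|$, the expected modulus of continuity of $\nu$ at scale $r$ is at most $Cr\{\log(2+D/r)\}^{1/2}$.

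It follows that $\nu(\theta_0,b_n+\cdot/L_n)$ is stochastically equicontinuous on bounded sets, and $\xi=O_p(1)$. Summing the same bound over $O(\log n)$ dyadic shells gives
$$
\sup_{\theta\in\mathcal N}\frac{\|\nu(\theta,\hat b)-\xi\|}{1+\sqrt n\|\theta-\theta_0\|}=O_p(L_nn^{-1/2}\log^{3/2}n)=o_p(1).\tag{S.1}
$$

Call a tight sequence $U_n$ *insensitive* if, for each $\epsilon>0$, there is $U_n'$ with $\mathrm{Lip}(U_n')=o(\sqrt n)$ and $\limsup P(\|U_n-U_n'\|>\epsilon)\le\epsilon$.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) $\Sigma_n$ is insensitive. So is $n^{-1}M^\top\gamma$, if $n^{-1}\|\gamma\|^2=O_p(1)$ and $\max_i\mathrm{Lip}(\gamma_i)=o(\sqrt n)$.*

*(b) If $U_n$ is insensitive, every subsequential limit $(\xi_\infty,\Sigma,U)$ of $(\xi,\Sigma_n,U_n)$ satisfies $\xi_\infty\mid(\Sigma,U)\sim N(0,\Sigma)$.*

*Proof.* (a) Project $\zeta$ onto a large ball, and clip each $\gamma_i$ at $\pm K$. The resulting statistics have Lipschitz constants $O\{L_n+\max_i\mathrm{Lip}(\gamma_i)\}$. By the Hölder and Markov inequalities, the clipping error is $K^{-1/2}O_p(1)$.

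(b) First take nonrandom $a_i$ with $n^{-1}\sum_i a_i^4=O(1)$, and a bounded $h(\varepsilon)$ with $\mathrm{Lip}(h)=o(\sqrt n)$. Put
$$Z=n^{-1/2}\sum_i a_i\varepsilon_i,\qquad s_n^2=\mathrm{Var}(Z),\qquad\Lambda(t)=E(he^{\mathrm itZ}).$$
For large $K$, define
$$g_i(x)=\{x-E(\varepsilon_i\mid|\varepsilon_i|\le K)\}1\{|x|\le K\},\qquad w_i(x)=f_i(x)^{-1}\int_x^\infty g_if_i .$$
The function $w_i$ vanishes outside $[-K,K]$ and is bounded by some $C_K$. Integration by parts gives $E\{g_i(\varepsilon_i)\Psi\}=E\{w_i(\varepsilon_i)\partial_i\Psi\}$ for Lipschitz $\Psi$.

Let $o_K(1)$ denote a term that vanishes as $K\to\infty$, uniformly in $n$ and $i$. By Assumption 1, $E\{\varepsilon_i-g_i(\varepsilon_i)\}^2=o_K(1)$, and hence $Ew_i(\varepsilon_i)=\sigma_i^2+o_K(1)$. Writing $\sum'$ for the sum over $|a_i|\le K$, we obtain
$$
\begin{aligned}
\Lambda'(t)&=\mathrm i\,n^{-1/2}{\sum}'a_iE\{g_i(\varepsilon_i)he^{\mathrm itZ}\}+o_K(1)\\
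&=-tE\Big\{n^{-1}{\sum}'a_i^2w_i(\varepsilon_i)\,he^{\mathrm itZ}\Big\}+O\{KC_Kn^{-1/2}\mathrm{Lip}(h)\}+o_K(1).
\end{aligned}
$$
The average in the last line has mean $s_n^2+o_K(1)$ and, for fixed $K$, variance $O(1/n)$. Let $n\to\infty$ and then $K\to\infty$. This gives $\Lambda'(t)=-ts_n^2\Lambda(t)+o(1)$ uniformly on $[0,1]$, and so $\Lambda(1)=e^{-s_n^2/2}Eh+o(1)$.

Now fix $u\in\mathbb R^{p+2}$ and a bounded Lipschitz function $h_0$. Take a finite Lipschitz partition of unity $\{\chi_c\}$ on a large ball, with $\chi_c$ supported near the point $c$. Apply the preceding result with $a_i=u^\top M_i(\theta_0,b_n+c/L_n)$ and $h=\chi_c(\zeta)h_0(\Sigma_n',U_n')$, where primes denote Lipschitz approximants. Sum over $c$, refine the partition, and use equicontinuity and the tightness of $\zeta$. We get
$$E\big[h_0(\Sigma_n,U_n)\{e^{\mathrm iu^\top\xi}-e^{-u^\top\Sigma_nu/2}\}\big]\to0,$$
which proves (b). ∎

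### S2. Proofs of Theorem 1 and of Theorem 2 under (D1)

The first steps follow the usual scheme for nonsmooth GMM (Pakes and Pollard, 1989).

**Rate.** If $|z-z_0|\ge n^{-1/2}$, then $e(\theta)=\varepsilon-R(z)(\theta-\theta_0)$ exactly. Otherwise, monotonicity of $Y_i^\dagger$ bounds the error in this identity by $2n^{-1/2}\sum_\pm v_i(z_0\pm n^{-1/2})$. With (S.1), uniformly on $\mathcal N$,
$$g_n(\theta)=-S_n(\theta)(\theta-\theta_0)+O_p(n^{-1/2})+o_p(1)\|\theta-\theta_0\|.$$
Since $\|g_n(\hat\theta)\|\le O_p(1)\|g_n(\theta_0)\|=O_p(n^{-1/2})$, Assumption 3 gives $\hat\theta-\theta_0=O_p(n^{-1/2})$.

**Expansion.** Put $I(t)=\sqrt n\{Y^\dagger(z_0+t/\sqrt n)-Y^\dagger(z_0)\}$. Monotonicity and Assumption 3 give $\sup_{|t|\le K}n^{-1}\|I(t)\|^2=O_p(1)$. For bounded $h=(h_\beta^\top,h_\lambda,h_z)^\top$, the instruments at $\theta_0+h/\sqrt n$ differ from $M_i$ by $o_p(1)\bar M_i$. So, uniformly for bounded $h$,
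$$
\sqrt n\,g_n(\theta_0+h/\sqrt n)=\xi-n^{-1}M^\top\{Xh_\beta+Y^\dagger(z_0)h_\lambda+\lambda_0I(h_z)\}+o_p(1).\tag{S.2}
$$

**Variance.** We have $\|e(\hat\theta)-\varepsilon\|^2=O_p(1)$ and $\max_i\bar M_i^2=o(n)$. Hence $\hat\Sigma=n^{-1}\sum_i\varepsilon_i^2M_iM_i^\top+o_p(1)$. The law of large numbers on a finite net for $\zeta$ then gives $\hat\Sigma=\Sigma_n+o_p(1)$.

The $\sigma_i^2$ are bounded below, and
$$\sigma_{\min}^2\{S_n(\theta_0)\}\le\lambda_{\min}(n^{-1}M^\top M)\,n^{-1}\|R(z_0)\|_{\mathrm F}^2 .$$
Thus $\Sigma_n^{-1}=O_p(1)$.

**The test.** Let $G^{(1)}=n^{-1}M^\top[X,Y^\dagger(z_0)]$. It is insensitive by Lemma 1(a), and its limits have rank $p+1$ by Assumption 3. Up to $o_p(1)$, $\mathcal T(z_0)$ is the squared distance from $\Sigma_n^{-1/2}\xi$ to the column space of $\Sigma_n^{-1/2}G^{(1)}$. Lemma 1(b) gives the $\chi_1^2$ limit.

For $\theta=(\beta^\top,\lambda,z_n)^\top$ we have
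$$n^{-1}\hat M^\top e(\theta)=O_p(n^{-1/2})-\{S_n(\beta_0,\lambda_0,z_n)+o_p(1)\}(\theta-\theta_0),$$
where the remainders do not depend on $(\beta,\lambda)$. Hence $\mathcal T(z_n)\xrightarrow{p}\infty$. This proves Theorem 1. ∎

**Reduction of Theorem 2.** Suppose that some $\gamma$ as in Lemma 1(a) satisfies
$$
\sup_{|t|\le K}\|n^{-1}M^\top\{I(t)-t\gamma\}\|=o_p(1)\quad\text{for every }K.\tag{L}
$$
Put $G_n=n^{-1}M^\top[X,Y^\dagger(z_0),\lambda_0\gamma]$. Taking $t=1$ gives $G_n=S_n(\theta_0)+o_p(1)$, so $G_n^{-1}=O_p(1)$.

The right side of (S.2) is now $\xi-G_nh+o_p(1)$. Comparing the minimizer with the point $h=G_n^{-1}\xi$ gives $\sqrt n\,g_n(\hat\theta)=o_p(1)$. Therefore
$$\sqrt n(\hat\theta-\theta_0)=G_n^{-1}\xi+o_p(1).$$
The last column of $\hat G$ uses $I(\hat t+1)-I(\hat t)$ with $\hat t=\sqrt n(\hat z-z_0)$, so (L) also gives $\hat G=G_n+o_p(1)$. Both conclusions of Theorem 2 follow from Lemma 1(b) with $U_n=G_n$.

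**Verification of (L) under (D1).** Choose $K_n\to\infty$ with $K_n=o(\sqrt n)$ so slowly that only $o(n)$ nodes have a knot within $K_n/\sqrt n$ of $z_0$. Take $\gamma=v(z_0+K_n/\sqrt n)$. Then $\mathrm{Lip}(\gamma_i)\le2\kappa\sqrt n/K_n=o(\sqrt n)$, and $n^{-1}\|\gamma\|^2=O_p(1)$.

For all but those $o(n)$ nodes, $I_i(t)=t\gamma_i$ on $|t|\le K_n$. The sum of $\bar M_i^2$ over the exceptional nodes is $o(n)$, so Cauchy–Schwarz gives (L). ∎

### S3. Proof of Proposition 1

Put $\delta_n=d_{\min}^{-1/3}$ and $\eta_n=(\log n)/d_{\min}$. A rank $k$ is in the *bulk* if $k/d_i$ lies in a fixed compact subinterval of $(0,1)$, which we enlarge when necessary.

An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$. Each integrand below has a polynomially bounded $L^s$ norm for some $s>1$. By Hölder's inequality, such complements contribute $O(n^{-A})$ to expectations.

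**Mean-field approximation.** We have $\|f_j\|_\infty\le E|\phi_j|$. By Cauchy–Schwarz, the $f_j$ are uniformly Hölder of order $1/2$.

Markov's inequality bounds $Q_i(z;X\beta_0)$ in the bulk, and nonexpansiveness gives $|q_i(z)|\le C+|\lambda_0|\|q(z_0)\|_\infty$. So the $q_i$ are bounded in the bulk, and at least half of the $\bar m_j$ with $j\in\mathcal A_i$ are bounded by a constant. Hence $H_i'$ is bounded below on compact sets. In the bulk, $q_i'$ is bounded, bounded away from zero, and Hölder of order $1/2$.

Let $\bar Y=\bar m+\varepsilon$, and note that $E[\phi_j1\{\bar Y_j>t\}]=f_j(t-\bar m_j)$. On an overwhelming event, for all $i$ and $t$,
$$
\Big|\frac1{d_i}\sum_{j\in\mathcal A_i}1\{\bar Y_j\le t\}-H_i(t)\Big|+\Big|\frac1{d_i}\sum_{j\in\mathcal A_i}\phi_j1\{\bar Y_j>t\}-H_i'(t)\Big|\le\delta_n,\qquad\frac1{d_i}\sum_{j\in\mathcal A_i}\phi_j^2\le C.\tag{S.3}
$$
To see this, split $\phi_j$ into positive and negative parts, apply Rosenthal's inequality on a grid of $O(d_i)$ points, and use monotonicity in $t$.

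The first bound gives $\|\bar Y^\dagger(z_0)-q(z_0)\|_\infty\le C\delta_n$. Since $Y-\bar Y=\lambda_0\{Y^\dagger(z_0)-q(z_0)\}$, contraction yields
$$
\|Y-\bar Y\|_\infty\le C\delta_n,\qquad|Y_{i,(k)}-q_i(k/d_i)|\le C\delta_n\quad\text{in the bulk}.\tag{S.4}
$$

**Lemma 2 (Spacings).** *Let $U(\varepsilon)\in\mathbb R^n$ have $\kappa$-Lipschitz, almost surely distinct coordinates. Suppose $\|U(0)\|_\infty=O(n)$, and $\|U-\bar Y\|_\infty\le C\delta_n$ on an overwhelming event. For bulk ranks $k<k+m$, put*
$$W=d_i\{H_i(U_{i,(k+m)})-H_i(U_{i,(k)})\}.$$
*Uniformly in $i,k,m$ and $t\ge1$, and for every $A$:*

*(a) $P\{W>C(m+t)\}\le2^{-t}+O(n^{-A})$.*

*(b) If $\partial_jU_j=1$ for all $j$, then $P\{|W-m|>2\epsilon m+C_\epsilon t\}\le2^{-t}+O(n^{-A})$ for each $\epsilon\in(0,1/2)$.*

*Proof.* Put $\Delta=U_{i,(k+m)}-U_{i,(k)}$. Define the vector field
$$u_j=1\{j\in\mathcal A_i\}\min\{(U_j-U_{i,(k)})_+,\Delta\}.$$
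For bounded Lipschitz $\Psi$, integration by parts in each coordinate gives
$$
E\Big[\Psi\Big(\sum_ju_j\phi_j-\operatorname{div}u\Big)\Big]=E(u\cdot\nabla\Psi).\tag{S.5}
$$

On an overwhelming event, for each $s$, the indicators $1\{U_j>s\}$ and $1\{\bar Y_j>s\}$ differ for at most $C\delta_nd_i$ neighbours of $i$. By (S.3) and Cauchy–Schwarz,
$$
\sum_ju_j\phi_j=\int_{U_{i,(k)}}^{U_{i,(k+m)}}\sum_{j\in\mathcal A_i}\phi_j1\{U_j>s\}\,ds=\{1+O(\delta_n^{1/2})\}W.\tag{S.6}
$$
Here we used $d_i\Delta\le CW$. On the same event, $|u\cdot\nabla W|\le\Delta\,\mathrm{Lip}(W)\le CW$.

Let $r(j)$ be the rank of $U_j$ in $\mathcal A_i$. Ranks are locally constant almost surely, so
$$
\operatorname{div}u=\sum_{k<r(j)<k+m}\partial_jU_j-\sum_{r(j)>k}\partial_jU_{i,(k)}+\sum_{r(j)\ge k+m}\partial_jU_{i,(k+m)}.\tag{S.7}
$$
Each of the last two sums is at most $\kappa$ in absolute value, whatever the network. Thus $|\operatorname{div}u|\le\kappa(m+1)$, and in case (b), $|\operatorname{div}u-m|\le2\kappa+1$.

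Suppose $\operatorname{div}u\le D$, and let $x\ge(1+2\epsilon)D+h$. In (S.5), take $\Psi$ to rise linearly from 0 at $W=x$ to 1 at $W=x+h$, and to be constant elsewhere. For large $n$,
$$\tfrac12\epsilon x\,P(W\ge x+h)\le\frac{2Cx}{h}P(W>x)+O(n^{-A}).$$
With $h=8C/\epsilon$, each step of length $h$ halves the tail, up to $O(n^{-A})$. Iteration gives (a) and the upper tail in (b).

Now suppose $\operatorname{div}u\ge D'$ and $h\le x\le(1-2\epsilon)D'$. Take $\Psi$ to fall from 1 at $x-h$ to 0 at $x$. Then
$$\epsilon x\,P(W\le x-h)\le\frac{Cx}{h}P(W<x)+O(n^{-A}),$$
and iteration gives the lower tail. ∎

Apply Lemma 2(a) with $U=Y$ and $m=1$. For any $A$, there is an event $\mathcal E$ of probability $1-O(n^{-A})$ on which (S.3) holds and every bulk spacing satisfies $Y_{i,(k+1)}-Y_{i,(k)}\le C(\log n)/d_i$. Constants on $\mathcal E$ may depend on $A$.

For a set of nodes $T$, let $Y^T$ equal zero on $T$ and solve (2.1) off $T$. This clamped equilibrium is a $\kappa$-Lipschitz function of $\varepsilon_{-T}$, the errors outside $T$.

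**Lemma 3 (Clamping).** *Fix $K$, and suppose $|T\cap\mathcal A_l|\le K$ for all $l\notin T$. On $\mathcal E$, for every node $l$ with $|T\cap\mathcal A_l|\le K$ and every bulk rank $k$, we have $|Y_{l,(k)}-Y^T_{l,(k)}|\le C_K\eta_n$.*

*Proof.* Let $D=\max_{l\notin T}|Y_l-Y_l^T|$. Changing $K$ entries moves an order statistic by at most $K$ ranks. Hence $|Y_{l,(k)}-Y^T_{l,(k)}|\le CK\eta_n+D$. The equations off $T$ then give $D\le|\lambda_0|(CK\eta_n+D)$. ∎

**Completion of the proof.** Put
$$U_j=\lambda_0(Y^{\{j\}})_j^\dagger(z_0)+X_j^\top\beta_0+\varepsilon_j+c_j .$$
The constants $c_j\in[0,1/n]$ are chosen so that ties have probability zero. Almost every choice works, by Fubini's theorem.

We have $\partial_jU_j=1$ and $\mathrm{Lip}(U_j)\le1+|\lambda_0|\kappa=\kappa$. By Lemma 3, $\|U-Y\|_\infty\le C\eta_n$ on $\mathcal E$. Since $A$ is arbitrary and $\eta_n=o(\delta_n)$, Lemma 2(b) applies to $U$.

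Take $t$ to be a large multiple of $\log n$, and use a union bound over $i,k,m$. With probability $1-O(n^{-A})$, throughout the bulk,
$$|H_i(U_{i,(k+m)})-H_i(U_{i,(k)})-m/d_i|\le2\epsilon m/d_i+C\eta_n .$$
Also $H_i(U_{i,(k)})=k/d_i+O(\delta_n)$. Apply $q_i$, whose derivative is bounded and uniformly continuous. Replacing $U$ by $Y$ and interpolating between knots costs $O(\eta_n)$. Rescaling $\epsilon$ completes the proof. ∎

### S4. Proofs of Theorem 2 under (D2)–(D4) and of Proposition 2

Suppose the interval between $z_0$ and $z$ meets $m$ knot intervals. Then $v_i(z)$ is at most $3d_i/m$ times the corresponding $m$-spacing. Apply Lemma 2(a) with $t=mx$, sum over $m$, and integrate over $x\ge1$. This gives
$$
\max_iE\sup_{z\ne z_0}v_i(z)^2\le C.\tag{S.8}
$$
The same lemma shows that the functions $EY_i^\dagger$ are uniformly Lipschitz in the bulk.

Let $\bar v_i$ be the secant of $q_i$ at $z_0$. We prove that, for each $t>0$ and all nonrandom $a_i\in[0,1]$,
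$$
\sup_{|z-z_0|\ge t/\sqrt n}\Big|n^{-1}\sum_ia_i\{v_i(z)-\bar v_i(z)\}\Big|=o_p(1).\tag{S.9}
$$
It suffices to show that, at each such $z$, a deviation above any fixed $\epsilon$ has probability $o(1/\log n)$, uniformly in $z$. Indeed, a geometric grid for $|z-z_0|$ with ratio $1+\epsilon$ has $O(\log n)$ points. Between grid points we use that $Y_i^\dagger$ is monotone and $q_i$ is Lipschitz.

**Case (D2).** Here $\eta_n=o(n^{-1/2})$, so (S.9) follows from Proposition 1.

**Case (D4).** Iterate the map in (2.1) $\lfloor r_n/2\rfloor-1$ times, starting from $\bar Y$. This approximates $v_i(z)$ within $O(n^{-1/2})$ in $L^2$ by a function of the errors within distance $r_n/2$ of $i$. The approximants are independent for nodes more than $r_n$ apart. By (S.8),
$$\mathrm{Var}\Big\{n^{-1}\sum_ia_iv_i(z)\Big\}=o(1/\log n).$$
So (S.9) holds with $Ev_i$ in place of $\bar v_i$. This step uses only the distance condition in (D4).

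For $|z-z_0|\ge\delta_n^{1/2}$, (S.4) gives $Ev_i(z)-\bar v_i(z)=O(\delta_n^{1/2})$. On $0<|z-z_0|\le\delta_n^{1/2}$, both functions oscillate by $o(1)$, the first by the slope condition. This proves (S.9).

**Case (D3).** Decrease $a$ so that $d_{\min}\ge n^a$. Include in $\mathcal E$ the event of Proposition 1 with a small $\epsilon$, and take $A$ large.

Write $Y^\dagger(z_0)=BY$, where $B$ is the random stochastic matrix of interpolation weights. Almost surely $\partial Y/\partial\varepsilon=\sum_{r\ge0}\lambda_0^rB^r$. Draw an arrow $l\to l'$ when $B_{ll'}>0$.

*Claim.* Fix $K$, a node $i$ and a bulk rank $k$. With probability at least $1-n^{-a/4+o(1)}$, no path of $1$ to $K$ arrows leads from the neighbour of $i$ with rank $k$ into $\mathcal A_i$.

Consider a shortest such path $l_0\to\dots\to l_r$. Its nodes are distinct, except that possibly $l_r=l_0$. Fix a candidate path, and let $T$ be its set of nodes. If this path occurs on $\mathcal E$, then
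$$Y_{l_0}=Y_{i,(k)},\qquad|Y_{l_s}-Y^\dagger_{l_{s-1}}(z_0)|\le C\eta_n\quad(1\le s\le r).$$
By (2.1) and Lemma 3, each $\varepsilon_l$ with $l\in T$ then lies in an interval of length $C\eta_n$ determined by $\varepsilon_{-T}$. The densities are bounded, so this has probability at most $(C\eta_n)^{|T|}$. Note that $d_{\max}\eta_n=n^{o(1)}$. There are three kinds of candidates.

*Paths with $l_r\ne l_0$.* If $l_{r-1}\ne i$, there are at most $n^{-a}d_{\min}$ choices of $l_r$. If $l_{r-1}=i$, one node is prescribed. So there are at most $2n^{-a}d_{\max}^{r+1}$ candidates, and their total probability is at most $n^{-a+o(1)}$.

*Cycles through $i$.* There are at most $rd_{\max}^{r-1}$ candidates, each with $r$ nodes. The same bound follows.

*Cycles avoiding $i$.* There are at most $d_{\max}^r$ candidates, so we need an extra small factor. Choose a nonrandom set $S\subset\mathcal A_i$ of size of order $n^{a/2}$, on which $\|X_j\|$ is bounded, such that $\max_{l\ne i}|S\cap\mathcal A_l|=O(1)$. To see that it exists, retain each neighbour with bounded covariates independently with probability $n^{a/2}/d_i$. Then $P(|S\cap\mathcal A_l|\ge K')\le n^{-aK'/2}$, and a union bound applies for $K'>2/a$.

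Remove the cycle from $S$, and enlarge $T$ by $S\cup\{i\}$. Lemma 3 applies to every $l\neq i$. Thus, on $\mathcal E$, each such $Y_l$ is within $C\eta_n$ of
$$Y_l'=\lambda_0(Y^T)_l^\dagger(z_0)+X_l^\top\beta_0+\varepsilon_l .$$
Through its $r$ arrows, the cycle again confines its $r$ errors to intervals of length $C\eta_n$ determined by $\varepsilon_{-T}$.

The cycle also puts $Y_{i,(k)}$ within $C\eta_n$ of $y=(Y^T)^\dagger_{l_{r-1}}(z_0)$. By Proposition 1, only $n^{o(1)}$ neighbours of $i$ have responses within $C\eta_n$ of $Y_{i,(k)}$. Therefore
$$\big|\#\{j\in\mathcal A_i:Y_j'\le y\}-k\big|\le n^{o(1)}.$$
Given $\varepsilon_{-S}$, this count is a constant plus a sum of $|S|$ independent Bernoulli variables. We may restrict to the event that $y$ and all $(Y^T)_j^\dagger(z_0)$, $j\in S$, are bounded by a constant. That event depends only on $\varepsilon_{-T}$ and contains $\mathcal E$. On it the success probabilities are bounded away from 0 and 1.

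By the Berry–Esseen theorem, the displayed event has conditional probability at most $n^{-a/4+o(1)}$. Each cycle thus has probability at most $(C\eta_n)^rn^{-a/4+o(1)}$. This proves the claim.

Let $W_{ik}$ and $u^{ik}$ be the objects of Lemma 2 for $U=Y$ and $m=1$. In (S.7), the term $r=0$ of $\sum_r\lambda_0^rB^r$ contributes exactly 1. Apply the claim to ranks $k$ and $k+1$. Outside an event of probability $n^{-a/4+o(1)}$,
$$|\operatorname{div}u^{ik}-1|\le2\kappa|\lambda_0|^K .$$
The bound $|\operatorname{div}u^{ik}|\le2\kappa$ always holds.

The secant $v_i(z)$ is a nonrandom convex combination of slopes of $Y_i^\dagger$. On $\mathcal E$, these slopes equal $q_i'(k/d_i)W_{ik}\{1+O(\delta_n^{1/2})\}$. So on $\mathcal E$ the average in (S.9) is $F+o(1)$, where
$$F=n^{-1}\sum_{i,k}w_{ik}(W_{ik}-1)$$
for nonrandom $w_{ik}\ge0$ with $\sum_kw_{ik}\le C$.

Put $u=n^{-1}\sum_{i,k}w_{ik}u^{ik}$. We have $\mathrm{Lip}(F)\le Cd_{\max}$, and $\|u\|_\infty\le Cd_{\max}\eta_n/n$ on $\mathcal E$. Hence $|u\cdot\nabla F|\le n^{-a+o(1)}$ there.

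Apply (S.5) to $u$, with $\Psi$ rising from 0 at $F=\epsilon$ to 1 at $F=2\epsilon$. By (S.6), for some $c>0$,
$$\epsilon\,E\Psi\le E(\Psi F)\le C|\lambda_0|^KE\Psi+O(n^{-c}),$$
where $C$ does not depend on $K$. Choose $K$ with $C|\lambda_0|^K\le\epsilon/2$. Then $P(F>2\epsilon)=O(n^{-c})$. The same argument applies to $-F$, and (S.9) follows.

**Completion of the proofs.** By (S.8) and truncation, (S.9) extends to signed weights with $n^{-1}\sum_i a_i^4=O(1)$. It gives $n^{-1}\sum_ia_i\{I_i(t)-tq_i'(z_0)\}=o_p(1)$ for each $t$. By monotonicity this holds uniformly on bounded intervals. A finite net for $\zeta$ now gives (L) with the nonrandom vector $\gamma=q'(z_0)$. This completes the proof of Theorem 2. ∎

For Proposition 2, (S.4) gives $\hat b-\bar b=o_p(1)$, and $\bar b$ is bounded. The stability bound follows from (S.4) and (S.8). By (S.4), (S.9) and a finite net for $\theta$, uniformly on $\mathcal N$,
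$$S_n(\theta)=n^{-1}\sum_iM_i(\theta,\bar b)\big(X_i^\top,q_i(z),\lambda_0\bar v_i(z^\circ)\big)+o_p(1)=\bar G_n+O(\|\theta-\theta_0\|^{1/2})+o_p(1).$$
This gives relevance when the radius is small. Finally, $\hat G=S_n(\theta_0)+o_p(1)=\bar G_n+o_p(1)$ and $\hat\Sigma=\bar\Sigma_n+o_p(1)$. ∎

### S5. Proof of Theorem 3

**The design.** Divide the cliques equally into three types, and use the type indicators as instruments. The scalar covariate is 1 for type 1 and 0 otherwise. Errors of type $g$ have distribution function $F_g$, a centred mixture of unit-variance normals, chosen with $F_2(0)=z_0\ne F_3(0)$. This is possible because such mixtures attain every value of $F(0)$ in $(0,1)$.

Index $q$ by type. We have $q_2(z_0)=0$, $q_3(z_0)=F_3^{-1}(z_0)/(1-\lambda_0)\neq0$ and $q_2'(z_0)>0$. So $\bar G_n=\bar G$ is constant and nonsingular. Assumptions 1, 2 and 4 hold.

**The equilibrium spacings.** Write $1+(d-1)z_0=k+\alpha$, with $k$ an integer and $\alpha\in[0,1)$. Order the responses in one clique as $Y_{(1)}<\dots<Y_{(d+1)}$, and put $\Delta_r=Y_{(r+1)}-Y_{(r)}$. The social norm of the member with rank $r$ is
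$$
\begin{cases}(1-\alpha)Y_{(k+1)}+\alpha Y_{(k+2)},&r\le k,\\(1-\alpha)Y_{(k)}+\alpha Y_{(k+2)},&r=k+1,\\(1-\alpha)Y_{(k)}+\alpha Y_{(k+1)},&r\ge k+2.\end{cases}
$$
Subtracting consecutive equations in (2.1) shows that errors and responses have the same order, and that
$$\Delta_r=\rho_{r-k}\{\varepsilon_{(r+1)}-\varepsilon_{(r)}\},\qquad\rho_0=\frac1{1+\lambda_0(1-\alpha)},\qquad\rho_1=\frac1{1+\lambda_0\alpha},$$
with $\rho_j=1$ for all other $j$.

On the $r$-th knot interval, the slope of $Y_i^\dagger$ averaged over the clique is
$$\frac{d-1}{d+1}\{(d+1-r)\Delta_r+(r+1)\Delta_{r+1}\}.$$
For independent errors of type $g$, $d\,E\{\varepsilon_{(r+1)}-\varepsilon_{(r)}\}=q_g'(r/d)+o(1)$ uniformly in the bulk. This follows from (S.5)–(S.7), applied to these errors with $\Psi=1$ and $m=1$. The expected average slope is therefore
$$q_g'(r/d)\,\omega_{r-k}+o(1),\qquad\omega_j=(1-z_0)\rho_j+z_0\rho_{j+1}\in[1/2,\kappa].$$

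**The limit law.** Disjoint cliques satisfy the distance condition of (D4). By Section S4, the type averages of $v_i(z)$ are uniformly close to their means. The factors $\omega_j$ are common to all types. So, up to $O(|z-z_0|^{1/2})+o_p(1)$, the matrix $S_n(\theta)$ equals $\bar G$ with its last column multiplied by a number in $[1/2,\kappa]$. Together with (S.4) and (S.8), this proves Assumption 3 for small $\mathcal N$.

Now replace $\alpha$ by its limit, which is 0 in case (ii). Define
$$\psi(t)=\int_0^t\omega_{\lfloor\alpha+cs\rfloor}\,ds\ \text{ in case (i)},\qquad\psi(t)=\omega_0\max(t,0)+\omega_{-1}\min(t,0)\ \text{ in case (ii)}.$$
Uniformly for bounded $h$, (S.2) becomes
$$\sqrt n\,g_n(\theta_0+h/\sqrt n)=\xi-\bar G\,(h_\beta,h_\lambda,\psi(h_z))^\top+o_p(1).$$
The map $\psi$ is increasing and bi-Lipschitz. Theorem 1 and the comparison argument of Section S2 give $\psi\{\sqrt n(\hat z-z_0)\}\xrightarrow{d}N(0,s^2)$ for some $s>0$. Hence the limit of $\sqrt n(\hat z-z_0)$ has density $s^{-1}\varphi\{\psi(t)/s\}\psi'(t)$, where $\varphi$ is the standard normal density.

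In case (i), $\omega_0\ne1$, whereas $\omega_j=1$ for $|j|\ge2$. The density therefore has at least two jumps, one of them away from zero. In case (ii),
$$\omega_0-\omega_{-1}=\frac{\lambda_0(2z_0-1)}{1+\lambda_0}\ne0,$$
so the density jumps at zero and is asymmetric. A normal density is continuous, and a scale mixture of centred normals is symmetric with a density continuous away from zero. The limit is neither. ∎
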